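# The Epi-Distance Topology is the Coarsest Self-Dual Hypertopology with a Sum Theorem

Claude

*Autonomous unpublished manuscript*

A converse is established to the theorems of Beer–Lucchetti, Azé–Penot and Eberhard–Wenczel on epi-distance convergence of sums. We consider topologies for closed convex functions that are defined simultaneously on a sufficiently rich class of Banach spaces and on their duals. All Banach spaces, the reflexive spaces and the separable Hilbert spaces are three such classes. The topologies are required to respect constants, epigraphs, linear surjections and Young-Fenchel conjugation, as the slice and epi-distance topologies do. We show that if addition is even separately continuous under the Slater condition, then: (1) the topology contains the epi-distance topology; and (2) it equals the epi-distance topology, provided that functions squeezed between two nets with a common limit converge to that limit. Examples show that (1) fails without self-duality, and also for convergences that do not come from a topology.

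## 1. Introduction

In finite dimensions, epi-convergence of convex functions is preserved by conjugation and, under a constraint qualification, by addition [11]. Several topologies compete for its role in infinite dimensions. Mosco convergence is preserved by conjugation in reflexive spaces [12], but not in others [6]. Beer's slice topology [4] repairs this defect, and the epi-distance (or Attouch-Wets) topology [1] is also self-dual in every Banach space [3]. Joly [9] had earlier produced a whole family of self-dual topologies. Duality alone therefore does not decide between the candidates.

They behave differently under addition. If $f_v\to f$ and $g_v\to g$ in the epi-distance sense, then $f_v+g_v\to f+g$ as soon as $g$ is continuous at a point of $\operatorname{dom}f$ (Beer and Lucchetti [7]). Azé and Penot [2] need only a condition equivalent to $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$. Eberhard and Wenczel [8] relax this to strong quasi relative interiority together with a transversality condition. For slice convergence even the first of these results is false. On $\ell^2$ the functions $g_n(x)=|1-nx_n|$ slice converge to $0$, while $g_n(0)=1$, so convergence is lost on adding the indicator of the origin. General sum theorems for slice convergence (see [10], [13], [14]) must consequently place conditions on the approximating functions.

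Epi-distance convergence is a demanding hypothesis, which excludes Galerkin approximation, for example. One would like a weaker topology that keeps both duality and the sum theorem. We show that, under natural invariance requirements, there is none.

By a *hypertopology* we mean a system of topologies, on a class of Banach spaces and their duals, that is compatible with constants, with the passage to epigraphs, and with linear surjections (Definitions 2.1 and 3.1). Suppose that a hypertopology is self-dual, and that addition of a *fixed* function is continuous whenever the Slater condition holds. Then it contains the epi-distance topology (Theorem 4.3). If it also obeys the squeezing rule, it is the epi-distance topology (Theorem 5.2). The slice topology has all of these properties except the one concerning sums. Thus uniform approximation on bounded sets, which none of the hypotheses mentions, is forced by the sum theorem.

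The proof of Theorem 4.3 has two steps. A failure of uniform approximation, in any space, is first transferred to a Hilbert space. There it produces sets that converge to the unit ball but are flattened by a fixed factor $\theta<1$ along a large subspace. The flattening is then repeated inside a single open neighbourhood of the ball, until the sets are too thin to be consistent with the sum theorem. The use of open sets is essential: Section 6 constructs a strictly weaker, non-topological convergence with all the other properties.

The closest earlier result known to us is the description of the slice topology as the weakest for which the epigraphs of $f$ and $f^*$ both vary lower-semicontinuously ([9], [4], [5, Chapter 8]). The work cited above on sums starts from a given convergence and seeks a qualification condition. We know of no earlier result that recovers the topology from the sum theorem.

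## 2. Preliminaries

All spaces are real. Products carry the norm $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, and $B$ denotes the closed unit ball of the space at hand.

**Definition 2.1.** A class $\mathcal X$ of Banach spaces is *rich* if it contains $\mathbb R$, is closed under finite products, and contains along with each $X$

1. the space $\ell^2(\mathbb N;X)$; and
2. a space $\ell^2(I)$, where $I$ is infinite and has cardinality at least the density character of $X^*$.

Examples are the classes of all Banach spaces, of reflexive spaces, of Hilbert spaces and of separable Hilbert spaces. A rich class is fixed throughout.

We treat functions and their conjugates symmetrically. A *space* $E$ is either a member $X$ of $\mathcal X$ (a *primal* space) or the dual $X^*$ of a member (a *dual* space). Its partner $E'$ is $X^*$ or $X$ respectively. Products are formed between spaces of the same kind, and $\mathbb R$ and $\ell^2(I)$ occur in both kinds.

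Closedness refers to $\sigma(E,E')$, so for convex sets it means norm closedness in a primal space and weak\* closedness in a dual space. An *operator* is a bounded linear map between primal spaces, or the adjoint of such a map. Interiors, continuity of functions, and convergence of points and operators refer to the norm.

The proper closed convex functions on $E$ form the set $\Gamma(E)$. Conjugation $f\mapsto f^*$ is a bijection of $\Gamma(E)$ onto $\Gamma(E')$ with $f^{**}=f$. The indicator of $C$ is $\delta_C$, and $\sigma_C=\delta_C^*$. Nonempty closed convex sets are said to converge when their indicators do. For $f\in\Gamma(E)$ put $f^0=f$ and
$$f^\lambda(x)=\inf_u\Big(f(u)+\frac{1}{2\lambda}\|x-u\|^2\Big)\qquad(\lambda>0).$$
For $\lambda>0$ this is a finite continuous member of $\Gamma(E)$, with conjugate $f^*+\frac\lambda2\|\cdot\|^2$, and $f^\lambda\uparrow f$ pointwise as $\lambda\downarrow0$. For this and other standard convex analysis see [15].

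Write $\operatorname{exc}(Z,C)=\sup_{z\in Z}d(z,C)$. A set $Z$ is *approximable* by a net $(C_v)$ if $\operatorname{exc}(Z,C_v)\to0$. The epi-distance topology $\tau_d$ on $\Gamma(E)$ is the metrisable topology [5] in which $f_v\to f$ means that, for every $\rho>0$,
$$\operatorname{exc}(\operatorname{epi}f\cap\rho B,\operatorname{epi}f_v)\to0\quad\text{and}\quad\operatorname{exc}(\operatorname{epi}f_v\cap\rho B,\operatorname{epi}f)\to0.\tag{2.1}$$

We call $(f,g)$ a *Slater pair* if one of the two functions is finite and continuous at a point in the domain of the other. The following is taken from [3] and [7].

**Proposition 2.2.**

(i) *Conjugation is a homeomorphism of $(\Gamma(E),\tau_d)$ onto $(\Gamma(E'),\tau_d)$.*

(ii) *If $(f,g)$ is a Slater pair and $f_v\to f$, $g_v\to g$ in $\tau_d$, then $f_v+g_v$ is eventually proper and converges to $f+g$ in $\tau_d$.*

We also need a one-sided form of (i), whose standard proof we include.

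**Lemma 2.3.** *Let $X$ be primal and $f_v,f\in\Gamma(X)$. If every bounded subset of $\operatorname{epi}f^*$ is approximable by $(\operatorname{epi}f_v^*)$, then the second condition in (2.1) holds for every $\rho$.*

**Proof.** Fix $p\in\operatorname{epi}f$, $(a_0,\beta_0)\in\operatorname{epi}f^*$ and $\rho,\varepsilon>0$. Choose $\eta\in(0,1]$ such that $\eta|\langle a_0,x\rangle-\alpha-\beta_0|\le\varepsilon/2$ for all $(x,\alpha)\in\rho B$.

Suppose $(x,\alpha)\in\operatorname{epi}f_v\cap\rho B$ is at distance more than $\varepsilon$ from $\operatorname{epi}f$. Separation gives a unit vector $(a,-s)\in X^*\times\mathbb R$, with $s\ge0$, such that
$$\langle a,x\rangle-s\alpha-\beta>\varepsilon,\qquad\text{where }\beta=\sigma_{\operatorname{epi}f}(a,-s).$$
Here $-\|p\|\le\beta\le\rho$. Hence the point
$$(b,\gamma)=(a+\eta a_0,\ \beta+\eta\beta_0)/(s+\eta)$$
lies in a bounded subset of $\operatorname{epi}f^*$ that is independent of $v$ and of $(x,\alpha)$. It satisfies $\langle b,x\rangle-\alpha-\gamma>\varepsilon/4$. By Fenchel's inequality the same expression is nonpositive at every point of $\operatorname{epi}f_v^*$. Thus $d((b,\gamma),\operatorname{epi}f_v^*)\ge\varepsilon/(4+4\rho)$, which is eventually impossible. □

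## 3. Hypertopologies and the Sum Rule

**Definition 3.1.** A *hypertopology* $\tau$ assigns to every space $E$ a topology on $\Gamma(E)$, in such a way that the following hold for all nets.

**(H1)** If $\delta_{\{0\}}+\alpha_v\to\delta_{\{0\}}+\alpha$, where $\alpha_v,\alpha\in\mathbb R$, then $\alpha_v\to\alpha$.

**(H2)** If $f_v\to f$, then $\operatorname{epi}f_v\to\operatorname{epi}f$ as subsets of $E\times\mathbb R$.

**(H3)** Let $A_v,A:E\to F$ be surjective operators with $A_v\to A$, and let $g_v,g\in\Gamma(F)$. If $g_v\to g$, then $g_v\circ A_v\to g\circ A$. If $g_v\circ A\to g\circ A$, then $g_v\to g$.

The hypertopology is *self-dual* if $f_v\to f$ is equivalent to $f_v^*\to f^*$. It is *order-convex* if it obeys the squeezing rule: $f_v\le g_v\le h_v$, $f_v\to f$ and $h_v\to f$ together imply $g_v\to f$.

Primal and dual spaces may be topologised by different recipes, as they are for the slice topology. If one recipe is used for all Banach spaces and makes $f\mapsto f^*$ a homeomorphism onto its image, we obtain self-duality by restricting it to the weak\* closed functions on dual spaces.

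**Definition 3.2.** A hypertopology obeys the *sum rule* if, in every space and for every Slater pair $(f,g)$, we have $f+g_v\to f+g$ whenever $g_v\to g$ and the functions $f+g_v$ are proper.

Only one summand varies here, and properness of the sums is assumed. This is therefore a weak form of Proposition 2.2(ii).

**Proposition 3.3.** *The epi-distance topology is a self-dual, order-convex hypertopology which obeys the sum rule.*

**Proof.** Self-duality and the sum rule come from Proposition 2.2. Order-convexity, (H1) and (H2) follow directly from (2.1), since $\operatorname{epi}\delta_C=C\times[0,\infty)$.

For (H3) put $\tilde A_v(x,\alpha)=(A_vx,\alpha)$, so that $\operatorname{epi}(g_v\circ A_v)=\tilde A_v^{-1}(\operatorname{epi}g_v)$. Operators near a surjection are uniformly open. So there is $c>0$ such that eventually, for all $z$ and all nonempty $C$,
$$c\,d(z,\tilde A_v^{-1}C)\le d(\tilde A_vz,C)\le c^{-1}d(z,\tilde A_v^{-1}C),\tag{3.1}$$
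and likewise for $\tilde A$. As $\tilde A_v\to\tilde A$ uniformly on bounded sets, both conditions in (2.1) pass from $g_v$ to $g_v\circ A_v$. They pass back from $g_v\circ A$ to $g_v$ because every bounded set is the image under $\tilde A$ of a bounded set. □

Next we derive the rest of the elementary convex calculus from the sum rule.

**Lemma 3.4.** *Let $\tau$ be a self-dual hypertopology obeying the sum rule, and let $A_v\to A$ be operators from $E$ to $F$, not necessarily surjective.*

(i) *Let $f\in\Gamma(E)$, and let $g\in\Gamma(F)$ be finite and continuous at a point of $A(\operatorname{dom}f)$. If $f_v\to f$, then $f_v+g\circ A_v\to f+g\circ A$. If $g_v\to g$, then $f+g_v\circ A_v\to f+g\circ A$. In each case the sums are assumed to be eventually proper.*

(ii) *If $f_v\to f$ and $x_v\to x$, then $f_v(\cdot+x_v)\to f(\cdot+x)$.*

(iii) *If $f_v\to f$ and $\lambda_v\to\lambda$ in $[0,\infty)$, then $f_v^{\lambda_v}\to f^\lambda$.*

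(iv) *Let $g$ be finite and continuous at $x$. There are $r>0$ and a neighbourhood of $g$ whose members are all at most $g(x)+1$ on $x+rB$. Moreover $g_v\to g$ implies $g_v(x)\to g(x)$.*

(v) *Let $C\subseteq E$ be closed and convex, let $D_v\to D$ in $F$, and suppose $A(C)\cap\operatorname{int}D\ne\emptyset$. Then $C\cap A^{-1}(D_v)$ is eventually nonempty and converges to $C\cap A^{-1}(D)$.*

(vi) *If $C_v\to C$ and $C$ is bounded, then $\operatorname{cl}A(C_v)\to\operatorname{cl}A(C)$.*

**Proof.** (i) For $h\in\Gamma(E)$ define $h^\flat(x,y)=h(x)+\delta_{\{0\}}(y)$ on $E\times F$. Its conjugate is the composition of $h^*$ with the projection $E'\times F'\to E'$. By self-duality and (H3), $h_v\to h$ if and only if $h_v^\flat\to h^\flat$.

For the first assertion let $T_v(x,y)=(x,y-A_vx)$. These operators and their inverses converge. Compose $f_v^\flat$ with $T_v$, add the fixed function $(x,y)\mapsto g(y)$, and compose with $T_v^{-1}$. Each step preserves convergence, by (H3) or by the sum rule, and the result is $(f_v+g\circ A_v)^\flat$.

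For the second assertion, compose $g_v$ with the surjection $(x,y)\mapsto A_vx+y$ and add the fixed function $f^\flat$. The result is $(f+g_v\circ A_v)^\flat$. In both arguments the hypothesis on $g$ supplies the Slater condition.

(ii) The conjugate of $f_v(\cdot+x_v)$ is $f_v^*-\langle\cdot,x_v\rangle$. Apply (i), with $g(t)=t$ on $\mathbb R$, and self-duality.

(iii) Apply (i) to $f_v^*$, with $g=\frac12\|\cdot\|^2$ and $A_v=\sqrt{\lambda_v}\,\mathrm{Id}$, and use self-duality.

(iv) Suppose that $h_v\to g$, $x_v\to x$ and $h_v(x_v)<\infty$. Adding $\delta_{\{0\}}$ to $h_v(\cdot+x_v)$, and using (ii), the sum rule and (H1), we get
$$h_v(x_v)\to g(x).\tag{3.2}$$
If the first assertion failed, then for each pair $v=(\mathcal U,n)$, with $\mathcal U$ a neighbourhood of $g$, there would be $g_v\in\mathcal U$ and $x_v\in x+n^{-1}B$ with $g_v(x_v)>g(x)+1$. Choose $\lambda_v\in(0,1/n)$ with $g_v^{\lambda_v}(x_v)>g(x)+1$. By (iii) the finite functions $g_v^{\lambda_v}$ converge to $g$, contradicting (3.2). The second assertion now follows from (3.2).

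(v) Take $x\in C$ with $Ax\in\operatorname{int}D$. By (iv), eventually $Ax\in D_v$. Now apply (i) to the indicators.

(vi) The function $\sigma_C$ is continuous, and $\sigma_{C_v}\circ A^*$ vanishes at $0$. So (i), with $f=0$, gives $\sigma_{C_v}\circ A^*\to\sigma_C\circ A^*$. Take conjugates. □

## 4. The Sum Rule Forces Epi-distance Convergence

In this section $\tau$ is a self-dual hypertopology obeying the sum rule, and convergence refers to $\tau$.

Let $H=\ell^2(I)$ be a space of either kind, and let $0<\theta<1$. Call $K\subseteq H$ *$\theta$-flat* if there is an operator $P:H\to H$ with
$$P(B)=B\quad\text{and}\quad P(K)\subseteq\theta B.$$

**Lemma 4.1.** *No net of $\theta$-flat closed convex sets converges to the unit ball of $H$.*

**Proof.** Suppose $K_v\to B$, where $P_v(B)=B$ and $P_v(K_v)\subseteq\theta B$. By Lemma 3.4(iv) there are $r>0$ and an *open* neighbourhood $\mathcal U$ of $\delta_B$ such that
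$$\delta_D\in\mathcal U\quad\text{implies}\quad rB\subseteq D.\tag{4.1}$$
We construct closed convex sets $D_k$ and operators $Q_k$ satisfying
$$\delta_{D_k}\in\mathcal U,\qquad Q_k(B)=B,\qquad Q_k(D_k)\subseteq\theta^kB.\tag{4.2}$$

Start with $D_0=B$ and $Q_0=\mathrm{Id}$. Given $D_k$ and $Q_k$, put $A=\theta^{-k}Q_k$. Then $0\in A(D_k)\subseteq B$, so Lemma 3.4(v) gives
$$D_k\cap A^{-1}(K_v)\to D_k\cap A^{-1}(B)=D_k.$$
Since $\mathcal U$ is open, there is an index $v$ for which the indicator of $D_{k+1}:=D_k\cap A^{-1}(K_v)$ belongs to $\mathcal U$. Put $Q_{k+1}=P_vQ_k$. Then $Q_{k+1}(B)=B$ and
$$Q_{k+1}(D_{k+1})\subseteq\theta^kP_v(K_v)\subseteq\theta^{k+1}B.$$
This completes the induction.

From (4.1) and (4.2) we obtain $rB=Q_k(rB)\subseteq\theta^kB$ for every $k$, which is absurd. □

The next lemma manufactures flat sets from any failure of uniform approximation.

**Lemma 4.2.** *Let $C_v\to C$ in a space $E$, where $\operatorname{int}C\neq\emptyset$. Then every bounded subset of $C$ is approximable by $(C_v)$.*

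**Proof.** Suppose not. After passing to a subnet, there are $\rho,\varepsilon>0$ such that $\rho B$ meets $\operatorname{int}C$ and $\operatorname{exc}(C\cap\rho B,C_v)>\varepsilon$ for all $v$.

By Definition 2.1 there is a space $H=\ell^2(I)$, of the same kind as $E$, with $I$ infinite and of cardinality at least the density character of $E$. Let $(z_i)_{i\in I}$ be a norm dense family in $\rho B\cap\operatorname{int}C$. By convexity it is dense in $\rho B\cap C$. So for each $v$ there is $i(v)\in I$ with
$$d(z_{i(v)},C_v)>\varepsilon.\tag{4.3}$$

Partition $I$ into sets $I_i$ $(i\in I)$, each of the same cardinality as $I$. Let $P_i:H\to H$ be restriction to $I_i$, followed by an identification of $I_i$ with $I$. Then
$$P_i(B)=B\quad\text{and}\quad\sum_{i\in I}\|P_iy\|^2=\|y\|^2.$$
With $\kappa=2\rho+\varepsilon$, define
$$G=\{(x,y)\in C\times B\ \mid\ \|x-z_i\|+\kappa\|P_iy\|^2\le\kappa\ \text{ for all }i\in I\}.$$
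This is a bounded closed convex subset of $E\times H$, and it contains each point $(z_i,0)$.

We claim that the projection $\pi:E\times H\to H$ maps $G$ onto $B$. Given $y\in B$, choose numbers $\lambda_i\ge\|P_iy\|^2$ with $\sum_i\lambda_i=1$, and put $x=\sum_i\lambda_iz_i\in C$. For every $i$,
$$\|x-z_i\|\le2\rho(1-\lambda_i)\le\kappa(1-\|P_iy\|^2).$$
Hence $(x,y)\in G$, which proves the claim.

Put $G_v=G\cap(C_v\times H)$. Since $z_i\in\operatorname{int}C$, Lemma 3.4(v) shows that $G_v$ is eventually nonempty and converges to $G\cap(C\times H)=G$. By Lemma 3.4(vi),
$$K_v:=\operatorname{cl}\pi(G_v)\to B.$$
If $(x,y)\in G_v$, then (4.3) gives
$$\varepsilon<\|x-z_{i(v)}\|\le\kappa(1-\|P_{i(v)}y\|^2).$$
Thus $P_{i(v)}(K_v)\subseteq\theta B$ with $\theta=(1-\varepsilon/\kappa)^{1/2}$. This contradicts Lemma 4.1. □

This leads to our first main result.

**Theorem 4.3.** *Let $\tau$ be a self-dual hypertopology, on a rich class of Banach spaces, which obeys the sum rule. Then $\tau$ contains the epi-distance topology on $\Gamma(E)$, for every space $E$. Hence $\tau_d$ is the coarsest such hypertopology.*

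**Proof.** Let $f_v\to f$ in $\Gamma(E)$. We first establish the first condition in (2.1). By Lemma 3.4(iii) and (iv), $f_v^1(0)\to f^1(0)$. So there is $c\ge0$ such that eventually
$$f_v(u)\ge-c-\tfrac12\|u\|^2\qquad\text{for all }u\in E.\tag{4.4}$$
Fix $\rho>0$ and $0<\varepsilon\le1$. Put $M=\rho+2+c+(\rho+1)^2$, and choose $\lambda>0$ with $(\frac1{2\lambda}-1)\varepsilon^2\ge M$.

By Lemma 3.4(iii) and (H2), $\operatorname{epi}f_v^\lambda\to\operatorname{epi}f^\lambda$. The limit has interior points and contains $\operatorname{epi}f$. Lemma 4.2 therefore shows that eventually every $(x,\alpha)\in\operatorname{epi}f\cap\rho B$ is within $\varepsilon$ of some $(x',\alpha')\in\operatorname{epi}f_v^\lambda$. Choose $u$ with
$$f_v(u)+\frac1{2\lambda}\|u-x'\|^2\le\alpha'+\varepsilon.$$
From (4.4) and $\frac12\|u\|^2\le\|x'\|^2+\|u-x'\|^2$ we get
$$\Big(\frac1{2\lambda}-1\Big)\|u-x'\|^2\le\alpha'+\varepsilon+c+\|x'\|^2\le M.$$
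Thus $\|u-x'\|\le\varepsilon$, and $(u,\alpha'+\varepsilon)$ is a point of $\operatorname{epi}f_v$ within $3\varepsilon$ of $(x,\alpha)$. This proves the first condition in (2.1).

By self-duality the same argument applies to $f_v^*\to f^*$. If $E$ is primal, Lemma 2.3 now gives $f_v\to f$ in $\tau_d$. If $E$ is dual, apply the primal case to the conjugates and use Proposition 2.2(i). The last assertion follows from Proposition 3.3. □

A proper closed subspace has points of $B$ at distance arbitrarily close to $1$ from it. So the exclusion of Galerkin approximation cannot be remedied within this framework.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, no net of proper closed subspaces of $E$ converges to $E$.*

## 5. Uniqueness of the Epi-distance Topology

For the opposite inclusion we trap an epi-distance convergent sequence between functions obtained from fixed ones by small perturbations of operators.

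**Lemma 5.1.** *Let $\tau$ be a self-dual hypertopology obeying the sum rule. Let $f_n\to f$ be a $\tau_d$-convergent sequence in $\Gamma(E)$, and let $\mathcal U$ be a $\tau$-neighbourhood of $f$. Then for all large $n$ there are $m_n,h_n\in\mathcal U$ with $m_n\le f_n\le h_n$.*

**Proof.** It suffices to find the minorants. The majorants are then obtained by applying that result to $f_n^*\to f^*$ and conjugating. It also suffices to find minorants along a subsequence, since the argument applies equally to every subsequence of $(f_n)$. We may take $\mathcal U$ open.

We use the following consequence of Lemma 3.4(i) and (ii). If finite functions $p_v\in\Gamma(E\times\mathbb R)$ converge in $\tau$ to $p$, and $p$ is finite and continuous at $(0,-1)$, then
$$p_v(\cdot,-1)\to p(\cdot,-1)\quad\text{in }\tau.\tag{5.1}$$

By Lemma 3.4(iii) there is $\lambda>0$ with $g:=f^\lambda\in\mathcal U$. Put $L=\operatorname{epi}g^*\subseteq\operatorname{epi}f^*$. Apply Lemma 3.4(i) to $\delta_L$, $\delta_B$ and the operators $\rho^{-1}\mathrm{Id}\to0$. It gives $L\cap\rho B\to L$ in $\tau$ as $\rho\to\infty$, and hence $\sigma_{L\cap\rho B}\to\sigma_L$.

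For $s>0$ we have $\sigma_L(x,-s)=s\,g(x/s)$, so $\sigma_L$ is continuous at $(0,-1)$. By (5.1) we may fix a nonempty bounded set $M=L\cap\rho B$ with
$$\sigma_M(\cdot,-1)\in\mathcal U.$$

By Proposition 2.2(i), after passing to a subsequence, $\operatorname{exc}(M,\operatorname{epi}f_n^*)<4^{-n}$. For each $a\in M$ choose $u_n(a)\in E'\times\mathbb R$ with
$$\|u_n(a)\|\le2^{-n}\quad\text{and}\quad a+2^{-n}u_n(a)\in\operatorname{epi}f_n^*.$$
Let $F=E\times\mathbb R$, and define on $F\times\ell^2(\mathbb N;F)$
$$\Phi(\xi,\zeta)=\sup_{a\in M}\Big(\langle a,\xi\rangle+\sum_n\langle u_n(a),\zeta_n\rangle\Big).$$
This is the support function of a bounded subset of the partner space, so it is closed, finite and continuous.

Put $A\xi=(\xi,0)$. Put $A_n\xi=(\xi,\zeta)$, where $\zeta$ has $2^{-n}\xi$ in the $n$th place and zeros elsewhere. Then $A_n\to A$, so Lemma 3.4(i) gives $\Phi\circ A_n\to\Phi\circ A=\sigma_M$ in $\tau$. By (5.1), the functions $m_n=(\Phi\circ A_n)(\cdot,-1)$ eventually belong to $\mathcal U$. Finally, Fenchel's inequality gives
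$$m_n(x)=\sup_{a\in M}\langle a+2^{-n}u_n(a),(x,-1)\rangle\le f_n(x).\qquad\square$$

**Theorem 5.2.** *On a rich class of Banach spaces, the epi-distance topology is the only self-dual, order-convex hypertopology which obeys the sum rule.*

**Proof.** By Proposition 3.3, $\tau_d$ has these properties. If $\tau$ has them, then $\tau\supseteq\tau_d$ by Theorem 4.3.

Suppose the inclusion is strict. Since $\tau_d$ is metrisable, there is a sequence $f_n\to f$ in $\tau_d$ which stays outside some $\tau$-neighbourhood $\mathcal V$ of $f$. For each $\tau$-neighbourhood $\mathcal U$ of $f$, Lemma 5.1 supplies an index $n(\mathcal U)$ and functions $m_{\mathcal U},h_{\mathcal U}\in\mathcal U$ with
$$m_{\mathcal U}\le f_{n(\mathcal U)}\le h_{\mathcal U}.$$
The outer nets converge to $f$ in $\tau$. By order-convexity so does the middle one, contradicting the choice of $\mathcal V$. □

In particular, the weak sum rule implies the much stronger theorem of [8].

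**Corollary 5.3.** *For a self-dual, order-convex hypertopology $\tau$ on a rich class, the following are equivalent.*

(i) *$\tau$ obeys the sum rule.*

(ii) *$\tau=\tau_d$.*

(iii) *In every space, $f_v\to f$ and $g_v\to g$ imply $f_v+g_v\to f+g$ under the following conditions: $\operatorname{cone}(\operatorname{dom}f-\operatorname{dom}g)$ is a norm closed subspace with a norm closed algebraic complement $Y$, and eventually the norm closed span of $\operatorname{dom}f_v-\operatorname{dom}g_v$ meets $Y$ only in $0$.*

**Proof.** Theorem 5.2 gives (i)⇒(ii), and (ii)⇒(iii) is [8, Theorem 4.9]. A Slater pair satisfies the conditions of (iii) with $Y=\{0\}$, so (iii)⇒(i). □

**Remark 5.4.** Order-convexity plays no part in Theorem 4.3. We do not know whether it can be omitted from Theorem 5.2.

## 6. Weaker Convergences

We conclude by showing that Theorem 4.3 needs each of three hypotheses: the sum rule, self-duality, and the presence of a topology. For closed convex sets $C_v$ and $C$, consider the following increasingly strong conditions.

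**(P)** Every point of $C$ is approximable by $(C_v)$.

**(L)** Condition (P) holds, and every bounded $Z\subseteq C$ has an approximable *copy*, that is, an approximable set $q+tZ$ with $t>0$ and $q$ in the ambient space.

**(U)** Every bounded subset of $C$ is approximable.

Say that $f_v\to f$ in the sense UP if the epigraphs satisfy (U) and the epigraphs of the conjugates satisfy (P). Define PP, LL and UU in the same way. By Proposition 2.2(i) and Lemma 2.3, UU is epi-distance convergence. The convergence PP is slice convergence on primal spaces [5, Chapter 8].

Both PP and UP are topological. Indeed, (P) and (U) express upper-semicontinuity of the functions $\operatorname{exc}(Z,\cdot)$, for all singletons $Z$ and for all bounded sets $Z$ respectively.

**Proposition 6.1.** *The convergences PP, LL and UP satisfy (H1)–(H3) and the squeezing rule, and each is strictly weaker than epi-distance convergence on $\ell^2$. The first two are self-dual. For the last two, $f_v\to f$ and $g_v\to g$ imply $f_v+g_v\to f+g$ for every Slater pair $(f,g)$.*

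**Proof.** Property (H1), the squeezing rule and the assertion about self-duality are immediate. A convex combination of two approximable sets is approximable. So under (L) the copy may be taken with any sufficiently small ratio $t$, and inside any neighbourhood of a given point of $C$.

*Property (H3).* In the notation of Proposition 3.3,
$$\operatorname{epi}(g\circ A)=\tilde A^{-1}(\operatorname{epi}g),\qquad\operatorname{epi}(g\circ A)^*=\tilde A^*(\operatorname{epi}g^*).$$
By (3.1), a bounded set $Z$ is approximable by $(\tilde A_v^{-1}C_v)$ exactly when $\tilde AZ$ is approximable by $(C_v)$. The operators $\tilde A_v^*$ are eventually uniformly bounded below. So a bounded set $W$ is approximable by a net $(D_v)$ exactly when $\tilde A^*W$ is approximable by $(\tilde A_v^*D_v)$.

Both halves of (H3) follow. For the second half under (L), note that a set approximable by $(\tilde A^*D_v)$ lies in the closed range of $\tilde A^*$, so that approximable copies can be pulled back.

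*Property (H2).* Each of the three conditions passes from $C=\operatorname{epi}f$ to $\operatorname{epi}\delta_C=C\times[0,\infty)$. It remains to treat the cones $K=\operatorname{epi}\sigma_{\operatorname{epi}f}$ and $K_v=\operatorname{epi}\sigma_{\operatorname{epi}f_v}$. Points of $K$ have nonpositive middle coordinate, and the section of $K$ at $-1$ is
$$S=\{(a,-1,\beta)\mid(a,\beta)\in\operatorname{epi}f^*\}.$$
The same holds for $K_v$. Fix $k\in S$. For $z\in K$ and $\eta>0$, the point $z+\eta k$ is a positive multiple of a point of $S$, and so is approximable. Letting $\eta\to0$ gives (P).

Now assume (L) for the conjugates, and let $Z\subseteq K$ be bounded. There are $R\ge1$ and a bounded set $W\subseteq S$, containing $k$, such that each $z\in Z$ satisfies $z+k=sw$ for some $s\in[1,R]$ and $w\in W$. Let $q+tW$ be approximable. Then
$$tz+Rq+(R+1)tk=s(q+tw)+(R-s)(q+tk)+stk.$$
Since the $K_v$ are convex cones, the right side is approximable uniformly in $z\in Z$. This gives (L) for $K$.

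*Sums.* Let $g$ be finite and continuous at $x_0\in\operatorname{dom}f$. Then $\operatorname{epi}g$ contains a ball, so under (L) or (U) some ball is approximable by $(\operatorname{epi}g_v)$. By separation, the concentric ball of half the radius eventually lies in $\operatorname{epi}g_v$. Hence the $g_v$ are eventually uniformly bounded above on a ball, with centre $x_1$ say.

For small $s>0$, the point $y=x_0+s(x_0-x_1)$ is in $\operatorname{dom}g$, and $(y,g(y))$ is approximable. By convexity there are $M,r>0$ such that eventually
$$g_v\le M\quad\text{on }x_0+rB.\tag{6.1}$$
We may arrange that $g$ satisfies the same bound, and that $f_v(p_v)\le M$ for some $p_v\to x_0$.

Let $Z_0\subseteq E$ be a bounded set on which $f$ and $g$ are bounded, and over which their graphs are approximable. Then there are $\varepsilon_v\to0$ such that each $x\in Z_0$ has points $x_v,y_v$ within $\varepsilon_v$ of it with $f_v(x_v)\le f(x)+\varepsilon_v$ and $g_v(y_v)\le g(x)+\varepsilon_v$. For fixed $t\in(0,1)$ put
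$$u_v=(1-t)x_v+tp_v=(1-t)y_v+t\Big(p_v+\frac{1-t}{t}(x_v-y_v)\Big).$$
By (6.1), eventually and uniformly in $x\in Z_0$,
$$(f_v+g_v)(u_v)\le(1-t)\big((f+g)(x)+2\varepsilon_v\big)+2tM.$$
So the sums are eventually proper. As $t$ is arbitrary, (P) and (U) pass to their epigraphs.

For (L), let $Z\subseteq\operatorname{epi}(f+g)$ be bounded, with projection $Z_0\subseteq E$. Then $Z_0\times\{N\}\subseteq\operatorname{epi}f$ for some $N$. This set has a copy $(q+tZ_0)\times\{N'\}$ which is approximable by $(\operatorname{epi}f_v)$ and satisfies $q+tZ_0\subseteq x_0+\frac r2B$. By (6.1), the set $(q+tZ_0)\times[N'+M,\infty)$ is approximable by $(\operatorname{epi}(f_v+g_v))$, and it contains a copy of $Z$.

On the conjugate side, $\operatorname{epi}(f_v+g_v)^*\supseteq\operatorname{epi}f_v^*+\operatorname{epi}g_v^*$. Also $\operatorname{epi}(f+g)^*$ is the norm closure of $\operatorname{epi}f^*+\operatorname{epi}g^*$. This follows from the Moreau–Rockafellar theorem when $E$ is primal, and from biconjugation and Mazur's theorem when $E$ is dual. For $(a,\alpha)\in\operatorname{epi}f^*$ and $(b,\beta)\in\operatorname{epi}g^*$ we have
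$$\alpha\ge\langle a,x_0\rangle-f(x_0),\qquad\beta\ge\langle b,x_0\rangle+r\|b\|-M.$$
So a bound on $(a+b,\alpha+\beta)$ gives a bound on both summands. Every bounded subset of $\operatorname{epi}(f+g)^*$ therefore lies in the norm closure of $Z_1+Z_2$, for some bounded $Z_1\subseteq\operatorname{epi}f^*$ and $Z_2\subseteq\operatorname{epi}g^*$. Adding approximable points gives (P), and adding approximable copies with a common ratio gives (L).

*Strictness.* On $\ell^2$ let $f=f^*=\frac12\|\cdot\|^2$ and $f_n(x)=f(x)+\frac12x_n^2$, so that $f_n^*(x)=f(x)-\frac14x_n^2$. Both sequences converge pointwise to $f$. Both are bounded above by $2f$, so their epigraphs contain a common ball. Hence $f_n\to f$ in the senses LL and PP. Since $f_n^*\le f$, we also have $f_n^*\to f$ in the sense UP.

However, $(e_n,\frac12)\in\operatorname{epi}f$ lies at a positive distance from $\operatorname{epi}f_n$ that does not depend on $n$. By (2.1) and Proposition 2.2(i), neither sequence converges to $f$ in $\tau_d$. □

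**Remark 6.2.** By Theorem 4.3, the convergence LL is not induced by a system of topologies. It is nevertheless self-dual, is strictly weaker than epi-distance convergence, and has a sum theorem whose qualification involves only the limit functions.
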